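# The Computational Cost of Bandwidth Selection for a Categorical Varying-Coefficient Model with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothing lets a varying-coefficient model share information across the cells formed by $r$ categorical covariates. Gao, Peng, Ren and Zhang (2017) asked how optimal bandwidths can be obtained when $r$ grows with the sample size $N$. We determine the worst-case cost of obtaining them in the intercept-only model with binary covariates, bounded responses and $r$ at most a small power of $N$. Minimizing the cross-validation criterion takes time $\min(2^r,N)^{O(r)}$, up to polynomial factors, and so does finding a bandwidth that satisfies an oracle inequality. Under the randomized Exponential Time Hypothesis, the order of the exponent cannot be improved. Both tasks are thus feasible in polynomial time if $r=O(\sqrt{\log N})$ and infeasible if $r/\sqrt{\log N}\to\infty$. A second threshold occurs when cells outnumber observations. Under the gap version of the hypothesis, if $2^r\ge N^{1+\delta}$, then every polynomial-time selector does essentially no better than the zero estimator on some models whose optimal risk is polynomially small. For $r$ polylogarithmic in $N$, avoiding this failure costs time $\exp(\Theta(r\log r))$.

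*Key words and phrases.* Bandwidth selection, categorical covariates, computational complexity, cross-validation, varying-coefficient regression.

## 1. Introduction

The effect of a risk factor on a health outcome often depends on characteristics such as age group, sex and ethnicity. A separate regression for each combination of characteristics soon runs out of data. The kernel method of Aitchison and Aitken (1976), developed for varying coefficients by Li, Ouyang and Racine (2013), instead borrows observations from similar cells. One bandwidth per covariate controls the borrowing.

Gao et al. (2017) combined this method with the group LASSO to study body mass index, using three covariates and 32 cells. They left open how to obtain optimal bandwidths when the dimension diverges. This is the case in which smoothing is most needed, since the number of cells grows exponentially with the number of covariates.

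Much is known about the statistical behavior of a bandwidth that minimizes a cross-validation criterion [e.g., Hall, Li and Racine (2007), Ouyang, Li and Racine (2009), Conn and Li (2019), Selk (2022)]. That theory takes the minimizer as given. The criterion is not convex, and in practice it is minimized by local searches from several starting points. We know of no earlier lower bound on the time needed to find a good bandwidth.

The closest negative results concern variable selection. Davies and Russell (1994) showed that finding a smallest sufficient set of features is NP-hard. Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) proved computational lower bounds for sparse linear regression. Learning a function of a few unknown binary variables is also believed to be hard [Mossel, O'Donnell and Servedio (2004)]. All these problems can be solved by examining $2^r$ subsets, so they present no obstacle when the number of cells is polynomial in $N$. We show that choosing bandwidths is much harder than choosing a subset.

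This paper addresses three questions: (1) what it costs to minimize the cross-validation criterion; (2) whether another selector can attain the optimal risk more cheaply; and (3) what it costs to find a bandwidth of any use at all. Table 1 gives the answers.

**Table 1.** *Worst-case time, up to polynomial factors, in the intercept-only model with binary covariates and bounded responses. Lower bounds require Assumption 1 (middle column) or Assumption 2 (right column), and the regularity condition on $r$ in Assumption 3.*

| Number of covariates | Minimizing CV, or attaining an oracle inequality | Risk within a small additive constant of the optimum |
|---|---|---|
| $r=O(\sqrt{\log N})$ | polynomial | no smoothing needed |
| $r\gg\sqrt{\log N}$, $2^r=o(N)$ | $\exp(\Theta(r^2))$ | no smoothing needed |
| $(1+\delta)\log_2N\le r\le(\log N)^{O(1)}$ | $\exp(\Theta(r\log N))$ | $\exp(\Theta(r\log r))$ |

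The lower bounds hold for i.i.d. data and for every selector, including plug-in rules. Like those of Pitt and Valiant (1988), they concern algorithms that must return an estimator of a prescribed form. The proofs store many bits of a satisfying assignment in each bandwidth, and then build a regression design whose risk checks the assignment. Packing Boolean variables into larger symbols is a familiar device [Lokshtanov, Marx and Saurabh (2018)], and one of our encodings uses the write-once memory code of Rivest and Shamir (1982). The upper bounds use standard real algebraic geometry, in the spirit of Goldberg and Jerrum (1995).

Section 2 reviews the model and states the theorems. Section 3 constructs the hard models, and Section 4 concludes. Assumptions and proofs are in Appendices A and B.

## 2. Methodology

### 2.1. Brief review: The model and its bandwidths

We observe i.i.d. data satisfying
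$$
Y_i=X_i'\beta_0(Z_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid X_i,Z_i]=0,\qquad i=1,\dots,N. \tag{2.1}
$$
Here $X_i\in\mathbb R^p$, $|Y_i|\le2$, and $Z_i$ has $r\le N$ categorical components. Let $m$ be the product of their numbers of levels, and put $m_*=\min(m,N)$. For $\Theta=(\theta_1,\dots,\theta_r)'\in[0,1]^r$, define
$$
L(Z_i,z,\Theta)=\prod_{s:\,Z_{i,s}\ne z_s}\theta_s,\qquad
\hat\beta(z)=\Big[\sum_iX_iX_i'L(Z_i,z,\Theta)\Big]^{-1}\sum_iX_iY_iL(Z_i,z,\Theta).
$$
The prediction $\hat f(x,z)$ is $x'\hat\beta(z)$ truncated to $[-2,2]$. It is set to zero if the matrix is singular. In the *intercept-only* case $X_i\equiv1$, truncation has no effect.

Let $\hat f_{-i}$ be the fit without observation $i$. The risk and the cross-validation criterion are
$$
R(\Theta)=\int\{\hat f(x,z)-x'\beta_0(z)\}^2\,dP(x,z),\qquad
CV(\Theta)=\frac1N\sum_{i=1}^N\{Y_i-\hat f_{-i}(X_i,Z_i)\}^2 .
$$

A *selector* is a randomized algorithm that reads the sample and returns a rational vector $\hat\Theta\in[0,1]^r$. It may draw further observations from $P$ for validation, but the fit always uses the original $N$. Data are rational, and time is counted in bit operations. We write "poly" for a polynomial in the length of the data read, and $c,C$ for positive constants that may change from line to line.

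The lower bounds need only the simplest case of (2.1). Call a model *elementary* if $X_i\equiv1$, $Z_i\in\{0,1\}^r$, $\beta_0$ takes values in $\{-1,0,1\}$, and $\varepsilon_i$ is a fair random sign independent of $Z_i$. In such a model the noise variance is 1, and the zero estimator has risk at most 1.

### 2.2. Optimal bandwidths

Put $\delta_N=r(r+\log N)/N$.

**THEOREM 2.1.** *In the intercept-only model, each of the following can be done in time $m_*^{Cr}\cdot\mathrm{poly}$.*

1. *Find $\hat\Theta$ with $CV(\hat\Theta)\le\inf_\Theta CV(\Theta)+1/N$.*
2. *Using $N$ validation observations, find $\hat\Theta$ with $ER(\hat\Theta)\le2\inf_\Theta ER(\Theta)+C\delta_N$.*

The next theorem shows that this cost is necessary, even if the factor 2 is relaxed to a power of $m_*$.

**THEOREM 2.2.** *Under Assumption 1 there is $c>0$ with the following property. Let $r=r_N$ satisfy Assumption 3, with $r/\sqrt{\log N}\to\infty$ and $r\le N^c$ for large $N$. For every selector running in time $m_*^{cr}$ and every $\eta>0$, there are infinitely many $N$ for which some elementary model gives, with probability at least $1-\eta$, both*
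$$
CV(\hat\Theta)>\inf_\Theta CV(\Theta)+\frac1N
\quad\text{and}\quad
R(\hat\Theta)>m_*^{1/100}\Big\{\inf_\Theta ER(\Theta)+\delta_N\Big\}. \tag{2.2}
$$

With binary covariates, $m_*^{r}=\min(2^{r^2},N^r)$. The boundary of polynomial time therefore lies at $r\asymp\sqrt{\log N}$. By comparison, searching over all subsets of covariates, that is, over $\Theta\in\{0,1\}^r$, remains polynomial up to $r\asymp\log N$.

### 2.3. Nontrivial bandwidths

One might settle for a risk within a small additive constant of the optimum. In the intercept-only model the cell means satisfy $ER(0)\le Cm/N$, so no search is needed when $m=o(N)$. The following bound holds for any number of cells and regressors.

**THEOREM 2.3.** *Consider model (2.1), and let $\eta\in(0,1)$. There is a selector that uses $O(r\eta^{-2}\log(2pr/\eta))$ validation observations, runs in time $(2pr/\eta)^{Cr}\cdot\mathrm{poly}$, and satisfies*
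$$
E\{R(\hat\Theta)-\inf_\Theta R(\Theta)\}\le\eta .
$$
*The same holds with $CV$ in place of $R$, without validation observations.*

Once cells outnumber observations by a power of $N$, even this weaker goal is out of reach in polynomial time.

**THEOREM 2.4.** *Fix rational $\gamma,\eta\in(0,1)$. Under Assumption 2 there is $c>0$ with the following property. Let $r=r_N$ satisfy Assumption 3 and, for large $N$,*
$$
(1+60\gamma)\log_2N\le r\le N^c .
$$
*For every selector running in time $(\log N)^{cr}$, there are infinitely many $N$ for which some elementary model has both of these properties:*

1. *Some nonrandom $\Theta^*$ satisfies $ER(\Theta^*)\le N^{-\gamma}$ and $E(CV(\Theta^*)-1)_+\le4N^{-\gamma/2}$.*
2. *With probability at least $1-\eta$, $R(\hat\Theta)>1-\eta$ and $CV(\hat\Theta)>2-\eta$.*

*If in addition $r\ge N^a$ for some $a>0$, the conclusion for polynomial-time selectors holds with Assumption 2 replaced by $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

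**REMARK 2.1.** Taking $\gamma$ small covers $m\ge N^{1+\delta}$ for any fixed $\delta>0$. Taking $\gamma$ near 1 shows that, for $61\log_2N\le r\le N^c$, the optimal bandwidth can have an almost parametric risk while a given efficient selector explains almost none of the signal. If $r$ is polylogarithmic in $N$, then $\log r\asymp\log\log N$. The exponents in Theorems 2.3 and 2.4 then agree up to a constant factor.

## 3. Construction of the hard models

### 3.1. Comparison systems

A *comparison* is a pair $(I,I')$ of disjoint nonempty sets of coordinates. A *test* is a list of comparisons whose sets are all mutually disjoint, together with an acceptance rule. An *outcome* of the test chooses one set from each comparison, and the rule says which outcomes are accepted. A *system* is a list of tests. Its *size* is its number of coordinates, and its *depth* is the largest number of comparisons in a test.

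A system is *solvable* if its coordinates can be given positive integer weights such that no comparison is tied, and choosing the lighter set in every comparison passes every test.

Bandwidths define random outcomes. Write $\theta^I=\prod_{s\in I}\theta_s$. Independently for each comparison in a test $T$, choose $I$ with probability $\theta^I/(\theta^I+\theta^{I'})$, reading $0/0$ as $1/2$. Let $\mathrm{acc}_T(\Theta)$ be the probability of acceptance.

A *$D$-formula* is a Boolean formula in conjunctive normal form with at most three literals per clause and each variable in at most $D$ clauses. Constants below may depend on $D$.

**LEMMA 3.1.** *From a $D$-formula with $\nu$ variables and an integer $k\ge1$, one can construct a system of size $O(\nu/k+k)$ and depth at most 6, with $O(\nu8^k)$ tests. If the formula is satisfiable, the system is solvable. Otherwise, for every $\Theta$ some test has $\mathrm{acc}_T(\Theta)\le63/64$.*

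**LEMMA 3.2.** *From a $D$-formula with $\nu$ variables and an integer $k\ge2$, one can construct a system of size $O(\nu/k+4^k)$ and depth at most $3\cdot2^k$, with at most $D\nu$ tests. If the formula is satisfiable, the system is solvable. For every $\Theta$, the average of $\mathrm{acc}_T(\Theta)$ over the tests is at most the largest fraction of clauses that can be satisfied simultaneously.*

The *$J$th power* of a system uses $J$ disjoint copies of its coordinates. Each of its tests consists of one test from each copy and accepts when all $J$ accept. Taking powers preserves solvability, and acceptance probabilities multiply.

### 3.2. From a system to a regression

Fix rational $\gamma\in(0,1)$ and $\alpha\in(0,1/4]$, and let $n\le N$ be an integer. Put $\zeta=\min(\gamma,1-\gamma)/4$, let $b$ be the least odd integer with $b\ge2\gamma/\zeta+8$, and set
$$
\ell_1=\lfloor(1-\gamma-2\zeta)\log_2n\rfloor,\quad
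\ell_2=\lceil3\gamma\log_2n\rceil,\quad
h=\lfloor\zeta\log_2n\rfloor,\quad
c_1=\zeta2^{-b}/20 .
$$
Take a system with size $S$, depth $q$ and $M$ tests. Suppose that
$$
\begin{gathered}
(1+60\gamma)\log_2n\le r\le n^{c_1},\qquad \log N\le r^2,\\
S\le\gamma r/10,\qquad M\le n^{(1-\gamma)/3},\qquad q\le\sqrt{\log n}.
\end{gathered}\tag{3.1}
$$
The binary covariates consist of:

- one *flag*;
- a *context* $\kappa$ of $\ell_1$ bits;
- a *tag* of $\ell_2$ blocks of 16 bits;
- a *payload* $w$ of $h$ blocks of $b$ bits;
- the $S$ coordinates of the system.

Their number is at most $(1+51\gamma)\log_2n+17+S$, which is at most $r$ for large $n$. Any remaining covariates are identically zero.

Assign a test $T(\kappa)$ to each context, as evenly as possible. Let $v(w)\in\{0,1\}^h$ list the majority bits of the payload blocks. The *class* of a point is $(\kappa,v(w))$.

With probability $1-n/N$, $Z$ falls in the *background cell*, which has flag 1 and all other coordinates 0. Otherwise the flag is 0, the context is uniform, and $Z$ is of one of two kinds.

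- With probability $1-\alpha$ it is a *query*. Each tag block has a single 1 in a uniform position. The payload is uniform, and the system coordinates are 0.
- With probability $\alpha$ it is an *anchor*. The tag is 0, and each payload block is all 0 or all 1 with equal probability. A uniform outcome of $T(\kappa)$ is drawn, and the system coordinates equal 1 exactly on its chosen sets.

All these choices are independent. Give each class a sign $\phi(\kappa,v)$. Let $\beta_0$ equal this sign on the queries of the class, and on those anchors of the class whose outcome is accepted. Let $\beta_0=0$ elsewhere. This defines an elementary model $P_\phi$.

The construction works as follows. Anchor cells are few, so each is observed many times. Queries are too sparse to predict one another. A query must therefore borrow from the anchors of its own class, and the kernel divides its weight among them according to the random outcome of Section 3.1.

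**PROPOSITION 3.1.** *The following statements hold as $n\to\infty$, uniformly under (3.1).*

1. *If the system is solvable, there is $\Theta^*$ such that, for large $n$ and every $\phi$,*
$$
ER(\Theta^*)\le\frac nN\,n^{-\gamma},\qquad E(CV(\Theta^*)-1)_+\le4\,\frac nN\,n^{-\gamma/2}.
$$
2. *Let the signs $\phi$ be independent and fair. For any system, with probability tending to one, every $\Theta\in[0,1]^r$ satisfies*
$$
\min\{R(\Theta),CV(\Theta)-1\}\ge\frac nN\Big[\frac{1-2\alpha}{M}\sum_T\big(1-\alpha-2\,\mathrm{acc}_T(\Theta)\big)_+-n^{-1/3}\Big]. \tag{3.2}
$$

## 4. Conclusions with discussions

Under standard complexity assumptions, the question of Gao et al. (2017) has no efficient answer that is valid for all designs. The obstruction is present with a single constant regressor. It arises at about $\sqrt{\log N}$ binary covariates, long before subset search becomes expensive. A tractable high-dimensional theory must therefore restrict the model or change the estimator.

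These are asymptotic worst-case results, and they cast no doubt on applications with a few covariates. The hard designs are dependent and very unbalanced. Their good bandwidths are extremely small, though of polynomial bit length. The lower bounds concern the product-kernel estimator and do not say that $\beta_0$ is hard to estimate by other means.

Three questions remain. The first is the complexity for independent covariates. The second is whether Theorem 2.1 extends to general regressors, for which Theorem 2.3 gives time $(pN)^{O(r)}$ at tolerance $1/N$. The third is the gap between $(\log N)^{cr}$ and $r^{Cr}$ when $r$ exceeds every power of $\log N$.

## Appendix A: Assumptions

**ASSUMPTION 1** (randomized Exponential Time Hypothesis). There are $D$ and $c_0>0$ such that no randomized algorithm with error probability at most $1/3$ decides satisfiability of $D$-formulas with $\nu$ variables in time $O(2^{c_0\nu})$.

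**ASSUMPTION 2** (randomized Gap Exponential Time Hypothesis). For some $D$ and $c_0,\eta_0>0$, the same holds for distinguishing satisfiable $D$-formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses.

**ASSUMPTION 3.** The sequence $r_N$ is nondecreasing, is computable in time polynomial in $N$, and satisfies $r_{N+1}\le2r_N$.

Assumptions 1 and 2 are standard unproved hypotheses. For the first, see Impagliazzo, Paturi and Zane (2001), whose sparsification lemma allows the restriction to $D$-formulas. The second is due to Dinur (2016) and Manurangsi and Raghavendra (2017), and its bounded-occurrence form follows from Papadimitriou and Yannakakis (1991). For suitable $D$ and $\eta_0$, the problem in Assumption 2 is NP-hard by the PCP theorem [Arora et al. (1998)].

## Appendix B: Proofs

Besides the usual inequalities for independent sums, we use three published results.

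**(F1)** [Warren (1968)]. A family of $u$ polynomials of degree at most $d$ in $r$ real variables realizes at most $(Cud)^r$ sign vectors with no zero entry.

**(F2)** [Basu, Pollack and Roy (1996), Theorem 4.1.2 and its proof; see also Safey El Din and Zhi (2010)]. Suppose these polynomials have integer coefficients of at most $B$ bits. In time $B^{O(1)}(2ud)^{O(r)}$ one can decide whether they are simultaneously positive at some point and, if so, find a rational such point.

**(F3)** [Hanson–Wright inequality; Rudelson and Vershynin (2013)]. Let $\xi$ be a vector of independent fair signs, and let the matrix $H$ have Frobenius norm at most $F$. Then $\Pr(|\xi'H\xi-\operatorname{tr}H|>t)\le2e^{-ct/F}$ for $t\ge F$.

A *face* is the set of $\Theta$ having a given set of zero coordinates. There are $2^r$ faces. The *normalized weights* of a sample at $z$ are its kernel weights divided by their sum, or zero if the sum vanishes.

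**LEMMA B.1.** *There is a nonrandom set $\mathcal G\subset[0,1]^r$ with $\log|\mathcal G|\le Cr(r+\log N)$ and the following property. For every $\Theta$ there is $\Theta'\in\mathcal G$ whose normalized weights differ from those of $\Theta$ by at most $6/N$ in $\ell_1$ norm, at every $z$ and for every sample of size at most $N$.*

*Proof.* On a face, use the coordinates $\log\theta_s$ for the nonzero bandwidths. Consider the affine functions $\log\theta^I-\log\theta^{I'}-j/N$, where $I,I'$ are sets of nonzero coordinates and $j$ is an integer with $|j|\le N^2$. There are $u\le4^r(2N^2+1)$ of them. They realize at most $(2u+1)^r$ sign vectors, zeros included. Let $\mathcal G$ contain one point for each face and sign vector.

Take $\Theta,\Theta'$ with the same face and sign vector. They give zero weight to the same observations and maximal weight to the same observations. If not all weights vanish, divide by the maximum to obtain $x_i$ and $x_i'$. For each $i$, either these agree within a factor $e^{1/N}$ or both are at most $e^{-N}$. Hence $\sum|x_i-x_i'|\le(3/N)\sum x_i$. Normalizing at most doubles this relative error. ∎

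### Proof of Theorem 2.1

Let $A_z=\sum_iY_iL(Z_i,z,\Theta)$ and $B_z=\sum_iL(Z_i,z,\Theta)$. An observation in cell $z$ has leave-one-out residual $(B_zY_i-A_z)/(B_z-1)$. On a given face, $B_z-1$ is either positive throughout or identically zero. In the second case the residual is $Y_i$.

At most $m_*$ cells are occupied. After clearing denominators, $CV(\Theta)<t$ is therefore one polynomial inequality of degree at most $2m_*$ in each variable. It can be expanded in time $m_*^{O(r)}\cdot\mathrm{poly}$. The criterion is continuous on each face, so we may impose $0<\theta_s<1$ on the nonzero coordinates. Bisection on $t$, using (F2) on every face, proves part 1, since $r\le m_*$.

For part 2, minimize the validation error to within $1/N$ in the same way. Condition on the training sample. Let $V(\Theta)$ be the validation average of $(Y-\hat f)^2-(Y-\beta_0)^2$. Its summands are bounded by 16 in absolute value, have mean $R(\Theta)$, and have variance at most $64R(\Theta)$. Bernstein's inequality, a union bound over $\mathcal G$ and Lemma B.1 give
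$$
E\sup_\Theta\{R(\Theta)-2V(\Theta)\}\le C\delta_N .
$$
For every $\Theta$ we have $V(\hat\Theta)\le V(\Theta)+1/N$. Taking expectations proves part 2. ∎

### Proof of Theorem 2.3

Take $K$ validation points and fix a face. On this face each weighted Gram matrix has constant rank. Thus the $i$th prediction is either zero or the truncation of $P_i/Q_i$, where $Q_i>0$ and both polynomials have degree at most $p$ in each variable. They can be computed by interpolation.

Let $t$ range over a grid of $[-2,2]$ with mesh $\eta'=1/\lceil80/\eta\rceil$. Consider the polynomials $P_i-tQ_i$ that are not identically zero. Find a rational point for each strict sign vector that they realize with $0<\theta_s<1$ on the nonzero coordinates. To do so, add the polynomials one at a time and test both extensions of each current sign vector by (F2). By (F1), the faces together yield a list $\mathcal L$ of size at most $(CKpr/\eta)^r$, in time $(2Kpr/\eta)^{O(r)}\cdot\mathrm{poly}$.

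Points with strict signs are dense in each face, and predictions are continuous there. Hence, for every $\Theta$, some member of $\mathcal L$ has all $K$ predictions within $\eta'$ of those of $\Theta$. Return the member with least validation error.

The loss is bounded by 16 and is 8-Lipschitz in the prediction. By symmetrization and the maximal inequality for a finite class, the expected uniform deviation of the validation error from its mean is at most
$$
16\eta'+32\sqrt{2\log\{2(CKpr/\eta)^r\}/K}.
$$
The expected excess risk is at most $8\eta'$ plus twice this quantity. It is at most $\eta$ for $K=\lceil Cr\eta^{-2}\log(2pr/\eta)\rceil$.

For $CV$, draw $K$ sample indices uniformly with replacement, and apply the same argument to their leave-one-out predictions. ∎

### Proof of Lemma 3.1

Color the variables greedily with $2D+1$ colors so that distinct variables in a clause have different colors. Split each color class into blocks of $k$ variables, allowing one shorter block. A number $x_u\in\{0,\dots,2^k-1\}$ specifies an assignment of block $u$ through its binary digits.

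Give each block two coordinates, called registers. Give each color two rulers of $k+2$ coordinates each. For a positive integer $j<2^{k+2}$, let $\langle j\rangle$ be the subset of a ruler marked by the binary digits of $j$. For $0\le t<2^k$, define two events, using the rulers of the color of $u$.

- To determine $E_u(t)$, compare the first register with $\langle2t+1\rangle$ on the first ruler. The event occurs if the ruler set is chosen.
- To determine $E_u'(t)$, compare the second register with $\langle2t+3\rangle$ on the second ruler. The event occurs if the register is chosen.

For every block, include the tests "$E_u(0)$" and "$E_u'(2^k-1)$", and the tests "$E_u'(t)$ or $E_u(t+1)$" for $t<2^k-1$. For every clause, and every choice of values $t_u$ for its blocks that falsifies it, include a test that rejects exactly when all the events $E_u(t_u)$ and $E_u'(t_u)$ occur. The coloring makes the sets within each test disjoint. The bounds on size, depth and number of tests follow.

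Given a satisfying assignment, give the coordinates of each ruler the weights $1,2,4,\dots$, and give both registers of $u$ the weight $2x_u+2$. When lighter sets are chosen, $E_u(t)$ means $x_u\ge t$ and $E_u'(t)$ means $x_u\le t$. Every test is passed.

Conversely, suppose that under some $\Theta$ every test rejects with probability less than $1/64$. Call an event likely if its probability is at least $1/2$. Then $E_u(0)$ and $E_u'(2^k-1)$ are likely, and so is at least one of $E_u'(t)$ and $E_u(t+1)$ for each $t$. Let $x_u$ be the least $t$ for which $E_u'(t)$ is likely. Then $E_u(x_u)$ is also likely. If this assignment falsified a clause, the corresponding test would reject with probability at least $2^{-6}$. So the formula is satisfiable. ∎

### Proof of Lemma 3.2

Let $g=2^k$. The code of Rivest and Shamir (1982) rests on the following fact. For any $y_1,\dots,y_{g/4}\in\mathbb F_2^k$, there are sets $U_1\subseteq\dots\subseteq U_{g/4}\subseteq\mathbb F_2^k$ with
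$$
\sum_{x\in U_t}x=y_t\quad\text{for every }t. \tag{B.1}
$$
To see this, start from $U_0=\emptyset$ and $y_0=0$. If $y_t=y_{t-1}$, add nothing. Otherwise the pairs $\{x,x+y_t+y_{t-1}\}$ split $\mathbb F_2^k$ into $g/2$ parts. Since $|U_{t-1}|\le2(t-1)<g/2$, some pair is disjoint from $U_{t-1}$, and we add it.

Color the variables as before. Split each color class into blocks of $kg/4$ variables, allowing one shorter block. Within a block, give the variables distinct addresses $(t,j)$ with $t\le g/4$ and $j\le k$. Each block has $g$ registers, indexed by $x\in\mathbb F_2^k$. Each color has $g^2/4$ ruler coordinates, indexed by $(x,t)$.

To *read* the variable at address $(t,j)$, compare register $x$ of its block with ruler coordinate $(x,t)$ of its color, for every $x$. Sum the indices of the chosen registers and report the $j$th bit. Each clause has one test, which reads its variables and accepts if the clause is satisfied. The bounds on size, depth and number of tests follow.

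Given a satisfying assignment, store it in each block by (B.1). Let $\sigma(x)$ be the first $t$ with $x\in U_t$, or $g/4+1$ if there is none. Give register $x$ the weight $2\sigma(x)$, and give ruler coordinate $(x,t)$ the weight $2t+1$. The lighter registers at time $t$ are exactly those in $U_t$, so all tests are passed.

For arbitrary $\Theta$, the law of a reading depends on the variable but not on the test. Readings within a test are independent. The average acceptance probability is thus the expected fraction of clauses satisfied by a random assignment with independent coordinates. This is at most the largest satisfiable fraction. ∎

### Proof of Proposition 3.1, part 1

Set $\theta_s^*=0$ on the flag and the context, and $\theta_s^*=N^{-2a_s}$ elsewhere. Take $a_s=1$ on the payload and on unused coordinates, and take the solving weights on the system coordinates. On the tag, let $a_s$ be one more than the sum of all the preceding weights. The distance between two points of the same context is the sum of $a_s$ over the coordinates where they differ.

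Each query or anchor $z$ has a *home cell*. An anchor is its own home. The home of a query is the anchor of its class whose outcome chooses all the lighter sets. In both cases $\beta_0$ has the same value at $z$ and at its home, and the home is the unique nearest anchor in the context of $z$.

If $z$ is an anchor, every query is farther away than its home. If $z$ is a query, its tag differs from an anchor's tag in $\ell_2$ coordinates. Another query is therefore farther away than the home unless the two tags agree in at least $\ell_2/2$ blocks. Such agreement has probability at most $2^{\ell_2}16^{-\ell_2/2}=2^{-\ell_2}$. The probability that the sample contains such a query in the context of $z$ is at most
$$
n2^{-\ell_1-\ell_2}\le2n^{-\gamma-2\zeta}.
$$
Outside this event, if the home is occupied, $\hat f(z)$ is within $4/N$ of the mean response in the home.

The count $B$ in any anchor cell is binomial, with
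$$
EB\ge\alpha n2^{-\ell_1-h-q}\ge n^{\gamma+\zeta-o(1)}. \tag{B.2}
$$
Also $\Pr(B=0)+E[1(B>0)/B]\le3/EB$. Hence the mean squared error at $z$ is at most $n^{-\gamma-\zeta+o(1)}$, whether the fit uses $N$ or $N-1$ observations. The background cell is estimated by its own mean and contributes at most $2/N$ to $ER(\Theta^*)$. This proves the first bound.

Write $u_i=\hat f_{-i}(Z_i)-\beta_0(Z_i)$. If the background cell has $N_0\ge2$ observations, their squared residuals sum to at most $N_0^3/(N_0-1)^2\le N_0+6$. The bound $N_0+6$ also holds for $N_0\le1$. Since $\varepsilon_i^2=1$,
$$
N\{CV(\Theta^*)-1\}\le6+\sum_{i\text{ not in the background}}(u_i^2+2|u_i|).
$$
The right side has expectation at most $6+3n^{1-\gamma/2}$, which proves the second bound. ∎

### Proof of Proposition 3.1, part 2

We treat the two criteria together. For a context $\kappa$, let $\langle\cdot\rangle_\kappa$ denote either of the following averages:

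- over a fresh query of context $\kappa$, with normalized weights computed from the full sample;
- over the sample queries of context $\kappa$, with leave-one-out normalized weights.

For the query $z$ being evaluated, let $W_A(z)$ be the total weight on accepted anchors of its class. Let $W_Q(z)$ be the total weight on sample queries of its class. By (3.1), $\log|\mathcal G|\le Cr^3$.

By (B.2) and Chernoff's inequality, with probability tending to one, the count in every anchor cell and the number of queries in every class are $1+o(1)$ times their expectations, uniformly. We work on this event.

*Step 1: Weight on anchors.* The anchors of a class differ only in their system coordinates. The kernel weight of one such anchor at a query is a common factor times the product of $\theta^I$ over its chosen sets. The sum of these products over all outcomes is $\prod(\theta^I+\theta^{I'})$, taken over the comparisons of the test. The anchor cells of a class have equal probabilities. Therefore, for every $\Theta$ and every query $z$ of context $\kappa$,
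$$
W_A(z)\le(1+o(1))\,\mathrm{acc}_{T(\kappa)}(\Theta). \tag{B.3}
$$
If all these anchors have weight zero, the bound is trivial.

*Step 2: Weight on queries.* We show that
$$
\sup_{\Theta,\kappa}\langle W_Q\rangle_\kappa=o_P(1). \tag{B.4}
$$
Let $\omega$ denote the tag and payload of a query, and let $Q$ be its law. Put $\bar n=(1-\alpha)n2^{-\ell_1}$ and $\Lambda=r^4$. Fix $\Theta\in\mathcal G$, and write $L(\omega,\omega')$ for the kernel between two queries of the same context. Define
$$
\mu(\omega,\omega')=Q\{\omega'':L(\omega,\omega'')\ge L(\omega,\omega')\},\qquad
G(\omega,\omega')=\min\Big\{1,\frac{\Lambda}{\bar n\,\mu(\omega,\omega')}\Big\}.
$$
The number of sample queries of context $\kappa$ in the set defining $\mu$ is binomial with mean $\bar n\mu$. When $\bar n\mu\ge\Lambda$, it is at least $\bar n\mu/2$, except with probability $e^{-\Lambda/8}$. There are at most $e^{Cr^3}$ choices of $(\Theta,\kappa,\omega,\omega')$, so this holds for all of them with probability tending to one.

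Even after one observation is removed, at least $\bar n\mu/4$ observations then weigh as much as $\omega'$. Consequently, a sample query $\omega'$ has normalized weight at most $G(\omega,\omega')$ at any query $\omega$ of the same context. This last bound is trivial when $\bar n\mu<\Lambda$.

Now let $\omega,\omega'$ be independent with law $Q$. Given $\omega$, we have $\Pr(\mu\le t)\le t$. Hence
$$
\bar n\,EG\le\bar n\int_0^1\min\{1,\Lambda/(\bar nt)\}\,dt\le\Lambda(1+\log n).
$$
Payloads are uniform, so $G$ depends only on the two tags and on the disagreement vector $d=w\oplus w'$. The payload $w$ is uniform and independent of these.

In a block where $d\ne0$, the two majority bits differ with probability at least $2^{-b}$. Indeed, take a block with $(b+1)/2$ ones, placed as far as possible on the support of $d$. Flipping that support changes the majority. Further, $d$ vanishes on at least $h/2$ blocks with probability at most $2^{h-bh/2}$. It follows that
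$$
\rho_n:=\bar n\,E\big[G\,1\{v(w)=v(w')\}\big]
\le\Lambda(1+\log n)(1-2^{-b})^{h/2}+\bar n2^{h-bh/2}.
$$
The first term is $O(r^5n^{-\zeta2^{-b-1}})$, which tends to zero by the choice of $c_1$. The second is $O(n^{-\zeta})$ by the choice of $b$. Thus $\rho_n\to0$ uniformly over $\mathcal G$.

Condition on the kinds and classes of all observations. The sample queries are then independent, with laws $Q_v=Q(\cdot\mid v(w)=v)$. Let $U_{\kappa v}$ be the average of
$$
\min\Big\{1,\sum_jG(\omega,\omega_j)\Big\}
$$
over the evaluation queries $\omega$ of class $(\kappa,v)$. The sum runs over the sample queries of that class, omitting the evaluation observation in the leave-one-out case.

The variables $U_{\kappa v}$ are conditionally independent and lie in $[0,1]$. Each class has at most $2\bar n2^{-h}$ sample queries, and each value of $v$ has $Q$-probability $2^{-h}$. Therefore
$$
2^{-h}\sum_vEU_{\kappa v}\le2\bar n\,2^{-2h}\sum_vE_{Q_v\otimes Q_v}G=2\rho_n .
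$$
By Hoeffding's inequality, $2^{-h}\sum_vU_{\kappa v}$ exceeds $2\rho_n+t$ with probability at most $\exp(-2t^22^h)$. For fixed $t>0$, this bound survives a union over $\kappa$ and $\mathcal G$. Finally, $\langle W_Q\rangle_\kappa\le(1+o(1))2^{-h}\sum_vU_{\kappa v}$. This proves (B.4) on $\mathcal G$, and Lemma B.1 extends it to all $\Theta$.

*Step 3: The remaining terms cancel.* Condition on all the $Z_i$. The class signs and the errors form a vector $\xi$ of independent fair signs. For fixed $\Theta$ and $\kappa$, we can write $\langle\beta_0\hat f\rangle_\kappa=\xi'H\xi$, where
$$
\operatorname{tr}H=\langle W_A+W_Q\rangle_\kappa .
$$
Only the $2^h$ rows indexed by the signs $\phi(\kappa,v)$ are nonzero, and each has $\ell_1$ norm at most $3\cdot2^{-h}$. So $H$ has Frobenius norm at most $3\cdot2^{-h/2}$. Since $r^3=o(2^{h/2})$, (F3), a union bound and Lemma B.1 give
$$
\sup_{\Theta,\kappa}\big|\langle\beta_0\hat f\rangle_\kappa-\langle W_A+W_Q\rangle_\kappa\big|=o_P(1).
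$$
On queries, $(\hat f-\beta_0)^2\ge1-2\beta_0\hat f$. By (B.3) and (B.4), with probability tending to one,
$$
\langle(\hat f-\beta_0)^2\rangle_\kappa\ge\big(1-\alpha-2\,\mathrm{acc}_{T(\kappa)}(\Theta)\big)_+\quad\text{for all }\Theta,\kappa .
$$
The queries of each context have probability $\bar n/N$ and sample frequency $(1+o(1))\bar n/N$. Each test is assigned a fraction $(1+o(1))/M$ of the contexts. Summing over contexts shows that both $R(\Theta)$ and $N^{-1}\sum_{i\text{ a query}}u_i^2$ are at least the right side of (3.2) with the term $n^{-1/3}$ omitted.

*Step 4: Passing to $CV$.* With probability tending to one, at most $2n$ observations lie outside the background cell. The sum of $\varepsilon_iu_i$ over them is a quadratic form in $\xi$. Its trace is zero because $u_i$ does not involve $\varepsilon_i$. It has at most $2n$ nonzero rows, each of $\ell_1$ norm at most 3. By (F3), a union bound and Lemma B.1, this sum is $O_P(n^{3/5})$ uniformly in $\Theta$.

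In the background cell $z$, the residual is $\{B_z/(B_z-1)\}(\varepsilon_i-A_z/B_z)$, in the notation of the proof of Theorem 2.1. For every $\Theta$, the squared residuals there sum to at least $N_0-N_0\bar\varepsilon^2=N_0-O_P(1)$, where $\bar\varepsilon$ is the mean error in the cell. This is also true when $N_0\le1$. Altogether,
$$
N\{CV(\Theta)-1\}\ge\sum_{i\text{ a query}}u_i^2-O_P(n^{3/5})
$$
uniformly in $\Theta$. This proves (3.2). ∎

### Proof of Theorem 2.2

Take $\gamma=1/2$, $\alpha=1/4$ and $n=\min(N,\lfloor2^{r/31}\rfloor)$. Fix $J$ with $(63/64)^J\le1/8$. For a small rational $c_2>0$, put
$$
k=\lfloor c_2\log_2n\rfloor,\qquad \nu_N=\lfloor c_2rk\rfloor\asymp r\log m_* .
$$
Given a large $D$-formula with $\nu$ variables, choose the least $N$ with $\nu_N\ge\nu$. Assumption 3 gives $\nu_N\le C\nu$.

Form the $J$th power of the system in Lemma 3.1. Its size is at most $Cc_2r$, its depth is at most $6J$, and it has $M\le(Cr^2n^{3c_2})^J$ tests. If $c_2$ and then $c$ are small enough, (3.1) holds and $M\le n^{1/20}$.

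Draw $\phi$, simulate a sample from $P_\phi$, and run the selector, supplying any validation observations it requests. Compute $CV(\hat\Theta)$. Since $\beta_0$ is known, $N^3$ further draws estimate $R(\hat\Theta)$ to within $O_P(N^{-3/2})$. Declare the formula satisfiable if this estimate or $CV(\hat\Theta)-1$ is below $(n/N)n^{-1/8}$.

If the formula is unsatisfiable, every $\Theta$ has a test with acceptance probability at most $1/8$. By (3.2), with probability tending to one,
$$
\min\{R(\hat\Theta),CV(\hat\Theta)-1\}\ge\frac nN\Big(\frac1{4M}-n^{-1/3}\Big)\ge\frac nN\,n^{-1/10}.
$$
So the formula is declared satisfiable with probability $o(1)$.

If the formula is satisfiable, part 1 of Proposition 3.1 gives
$$
\inf_\Theta CV(\Theta)+1/N\le1+(n/N)n^{-1/5}
$$
with probability tending to one. Since $m_*\le(2n)^{31}$ and $N\delta_N\le\sqrt n$, it also gives
$$
m_*^{1/100}\Big\{\inf_\Theta ER(\Theta)+\delta_N\Big\}\le\frac nN\,n^{-0.18}
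$$
for large $N$.

Suppose the conclusion of the theorem fails. Then, for all large $N$ and every elementary model, at least one inequality in (2.2) fails with probability greater than $\eta$. A satisfiable formula is therefore recognized with probability at least $\eta-o(1)$. A bounded number of repetitions decides satisfiability with error at most $1/3$.

The total time is $N^{O(1)}m_*^{Ccr}$. Because $r/\sqrt{\log N}\to\infty$, we have $\log N=o(r\log m_*)=o(\nu)$. For small enough $c$ the time is $O(2^{c_0\nu})$, which contradicts Assumption 1. ∎

### Proof of Theorem 2.4

Take $n=N$ and $\alpha=\eta/16$, and fix $J$ with $(1-\eta_0)^J\le\eta/16$. For a small rational $c_3>0$, put
$$
k=\lfloor\tfrac13\log_2\log N\rfloor,\qquad \nu_N=\lfloor c_3rk\rfloor\asymp r\log\log N .
$$
Given a large instance of the problem in Assumption 2 with $\nu$ variables, choose the least $N$ with $\nu_N\ge\nu$. Again $\nu_N\le C\nu$.

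Form the $J$th power of the system in Lemma 3.2. Its size is at most $Cc_3r+O((\log N)^{2/3})$, its depth is $O((\log N)^{1/3})$, and it has at most $(D\nu)^J$ tests. Hence (3.1) holds when $c_3$ and $c$ are small.

Simulate the selector and estimate its risk as in the preceding proof. Declare the formula satisfiable if the risk estimate or $CV(\hat\Theta)-1$ is below $1-3\eta/4$.

Suppose every assignment violates at least a fraction $\eta_0$ of the clauses. Then the average acceptance probability is at most $\eta/16$ for every $\Theta$. By (3.2), with probability tending to one, both $R(\hat\Theta)$ and $CV(\hat\Theta)-1$ are at least
$$
(1-\eta/8)(1-3\eta/16)-o(1)\ge1-\eta/2 .
$$
The formula is then declared satisfiable with probability $o(1)$.

If the formula is satisfiable, every $P_\phi$ has property 1 of the theorem, by Proposition 3.1. If the conclusion of the theorem fails, the formula is therefore recognized with probability at least $\eta-o(1)$. A bounded number of repetitions solves the gap problem.

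Since $N\le2^r$, the total time is at most $\exp\{O(r)+Ccr\log\log N\}$. For small enough $c$ this is $O(2^{c_0\nu})$, which contradicts Assumption 2.

Finally, suppose that $r\ge N^a$ and that the selector runs in polynomial time. Take $D$ and $\eta_0$ from the PCP theorem. Then $N$ is polynomial in $\nu$, so the same procedure solves an NP-hard problem in randomized polynomial time. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## References

AITCHISON, J. and AITKEN, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.

ARORA, S., LUND, C., MOTWANI, R., SUDAN, M. and SZEGEDY, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM* **45** 501–555.

BASU, S., POLLACK, R. and ROY, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* **43** 1002–1045.

CONN, D. and LI, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Stat.* **46** 735–764.

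DAVIES, S. and RUSSELL, S. (1994). NP-completeness of searches for smallest possible feature sets. In *AAAI Fall Symposium on Relevance*.

DINUR, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.

FOSTER, D., KARLOFF, H. and THALER, J. (2015). Variable selection is hard. In *Proceedings of COLT 2015*.

GAO, J., PENG, B., REN, Z. and ZHANG, X. (2017). Variable selection for a categorical varying-coefficient model with identifications for determinants of body mass index. *Ann. Appl. Stat.* **11** 1117–1145.

GOLDBERG, P. W. and JERRUM, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18** 131–148.

HALL, P., LI, Q. and RACINE, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econ. Stat.* **89** 784–789.

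IMPAGLIAZZO, R., PATURI, R. and ZANE, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* **63** 512–530.

LI, Q., OUYANG, D. and RACINE, J. S. (2013). Categorical semiparametric varying-coefficient models. *J. Appl. Econometrics* **28** 551–579.

LOKSHTANOV, D., MARX, D. and SAURABH, S. (2018). Slightly superexponential parameterized problems. *SIAM J. Comput.* **47** 675–702.

MANURANGSI, P. and RAGHAVENDRA, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP 2017*.

MOSSEL, E., O'DONNELL, R. and SERVEDIO, R. A. (2004). Learning functions of $k$ relevant variables. *J. Comput. System Sci.* **69** 421–434.

OUYANG, D., LI, Q. and RACINE, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory* **25** 1–42.

PAPADIMITRIOU, C. H. and YANNAKAKIS, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43** 425–440.

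PITT, L. and VALIANT, L. G. (1988). Computational limitations on learning from examples. *J. ACM* **35** 965–984.

RIVEST, R. L. and SHAMIR, A. (1982). How to reuse a "write-once" memory. *Inform. and Control* **55** 1–19.

RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

SAFEY EL DIN, M. and ZHI, L. (2010). Computing rational points in convex semialgebraic sets and sum of squares decompositions. *SIAM J. Optim.* **20** 2876–2889.

SELK, L. (2022). Uniform convergence rates and automatic variable selection in nonparametric regression with functional and categorical covariates. arXiv:2209.15079.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proceedings of COLT 2014*.
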